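# THE EXACT SUBSTITUTE FOR COMPACTNESS IN THE PERIODIC MAXIMUM PRINCIPLE FOR SEMILINEAR SYSTEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

Abstract. We consider optimal periodic control of $y'=Ay+F(Cy,u)+Bv$, where $B,C$ are bounded operators, $u$ ranges over an arbitrary bounded set and $v$ over a ball. A global maximum principle is proved in Banach spaces under a condition on $A,B,C$ and the period alone. The semigroup need not be compact. The data are Lipschitz in the state on bounded sets, and Gâteaux differentiable along the optimal trajectory only.

In Hilbert spaces the condition is equivalent to a frequency domain test, and it is necessary if the maximum principle is to hold for all such data. In particular, for $y'=Ay+f(y,u)$ in a Hilbert space, the periodic maximum principle holds for all such data if and only if the semigroup is compact.

## 1. INTRODUCTION

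We study the problem

Minimize

(1.1) $\quad 1/\tau\int_0^\tau g(y(t),w(t))\,dt\qquad$ s.t.

(1.2) $\quad y'(t)=Ay(t)+F(Cy(t),u(t))+Bv(t),\quad t\in[0,\tau]$

(1.3) $\quad y(0)=y(\tau)$

(1.4) $\quad w=(u,v)\in\mathcal U_{ad}:=\{w:[0,\tau]\to W\text{ strongly measurable}\}$.

Here $Y,Z,U,V$ are real Banach spaces, $A$ generates a $C_0$-semigroup $T(t)$ on $Y$, and $B:V\to Y$, $C:Y\to Z$ are bounded linear operators. The control set is $W:=\Omega\times\{v\in V:\|v\|\le1\}$ with $\Omega\subset U$ bounded. Our standing assumption is

(1.5) $F:Z\times\Omega\to Y$ and $g:Y\times W\to\mathbb R$ are continuous. While the first argument stays in a bounded set, they are bounded and Lipschitz in that argument, uniformly in the control.

We write $f(y,w):=F(Cy,u)+Bv$. The unstructured system $y'=Ay+f(y,u)$ is the case $C=I$, $B=0$. Solutions are always mild solutions. The set $\mathcal U_{ad}$ is complete in Ekeland's metric $d(w,\tilde w)=\operatorname{meas}\{t:w(t)\ne\tilde w(t)\}$, cp. [4]. A pair $(y^o,w^o)$ satisfying (1.2) - (1.4) is a *local minimum* if it minimizes (1.1) among all such pairs for which $\|y-y^o\|_\infty+d(w,w^o)$ is small.

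Colonius [2, Theorem 2.3] proved a maximum principle that needs no constraint qualification. He assumes that $Y$ is a Hilbert space, that $T(t)$ is compact for $t>0$, and that $f,g$ are continuously Fréchet differentiable in $y$, together with dissipativity and growth conditions. The closest later work is that of Li and Yong [11, Chapter 4]. Like Fattorini [5], they impose a finite codimensionality condition on the linearization along the unknown optimal pair, and they apply it to periodic problems. This condition was weakened in [10] and translated into a priori estimates in [12], [13]. These maximum principles concern Fréchet differentiable data and give sufficient conditions for the existence of multipliers. For linear periodic systems with convex cost cp. [1].

We determine, in Hilbert spaces, exactly for which $(A,B,C,\tau)$ a theorem free of constraint qualifications holds. Section 2 introduces a condition (P) on these four objects and proves the maximum principle under (P), in any Banach space (Theorem 2.4). Apart from (1.5), only Gâteaux derivatives along the optimal pair are needed. This contains the theorem of [2]. Section 3 shows that in Hilbert spaces (P) is equivalent to a frequency condition, and that the maximum principle fails for some problem whenever (P) fails (Theorem 3.4). Necessity refers to the whole class of data $\Omega,F,g$; an individual problem may have multipliers without (P).

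## 2. THE MAXIMUM PRINCIPLE WITHOUT COMPACTNESS

In this section all spaces are Banach spaces. For $x\in Y$ and $v\in L^\infty(0,\tau;V)$ let

(2.1) $\quad z(t)=T(t)x+\int_0^tT(t-s)Bv(s)\,ds$.

Our hypothesis says that a defect in periodicity can be repaired, up to finitely many directions, by a motion that $C$ hardly sees.

(P) For every $\gamma>0$ there are a finite dimensional subspace $N\subset Y$ and $M\ge1$ with the following property. For each $\xi\in Y$ with $\|\xi\|\le1$ there are $x,v$ with $\|x\|\le M$, $\|v\|_\infty\le M$ such that (2.1) satisfies
$$\operatorname{dist}\big(z(\tau)-z(0)-\xi,\,N\big)+\int_0^\tau\|Cz(t)\|\,dt\le\gamma .$$

We first relate (P) to compactness. Define $\Psi:Y\to L^1(0,\tau;Z)$ by $\Psi x=CT(\cdot)x$.

<u>Proposition 2.1</u> Let $B=0$. Assume that $\ker(T(\tau)-I)$ is finite dimensional or that $T(\tau)$ has spectral radius at most $1$. Then (P) holds if and only if $T(\tau)-I$ is Fredholm and $\Psi$ is compact.

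In particular, if $T(t)$ is compact for $t>0$, then (P) holds for all $B,C,\tau$.

<u>Proof</u>: Put $S=T(\tau)-I$. Let $S$ be Fredholm and $\Psi$ compact. There are a finite dimensional $N_0$ and $M_0\ge1$ such that every $\xi$ in the unit ball lies in $Sx'+N_0$ for some $\|x'\|\le M_0$. Choose $x_1,\dots,x_m$ in the ball of radius $M_0$ such that each such $x'$ satisfies $\|\Psi(x'-x_j)\|\le\gamma$ for some $j$. Then (P) holds with $x=x'-x_j$, $M=2M_0$ and $N=N_0+\operatorname{span}\{Sx_j\}$.

Conversely, assume (P). Taking $\gamma=1/2$, successive approximation shows that $S$ maps $Y$ onto $Y/N$. So its range has finite codimension and is closed. If the spectral radius is at most $1$, then $S$ is a limit of invertible operators. It then has index $0$, since the index of semi-Fredholm operators is locally constant [9, IV.5]. Thus $S$ is Fredholm under either assumption. Choose a bounded $R$ such that $I-RS$ has finite rank.

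Let $\gamma>0$ and $\|x'\|\le1/(1+\|S\|)$. Apply (P) to $\xi=Sx'$. The resulting $x$ satisfies $\|\Psi x\|\le\gamma$, and $x-x'$ is within $\|R\|\gamma$ of $RN+\operatorname{range}(I-RS)$. Hence $\Psi x'$ is within $(1+\|\Psi\|\|R\|)\gamma$ of a finite dimensional space that does not depend on $x'$. Therefore $\Psi$ is compact.

If the semigroup is compact, then $S$ is Fredholm, and $\Psi$ is the norm limit, as $\delta\to0$, of the compact operators $x\mapsto1_{[\delta,\tau]}CT(\cdot-\delta)T(\delta)x$. So (P) holds with $v=0$. □

The next two lemmas concern families of controls that depend continuously on a parameter $\pi$ in a compact metric space $P$. In both we assume

(2.2) $F$ and $g$ are globally bounded, and globally Lipschitz in the first argument with constant $L$.

For $b\in[0,1]$ put $f_b(y,w):=F(Cy,u)+(1-b)Bv$. The number $b$ is a reserve in the control $v$, which will be spent on corrections. Let $X:=Y\times\mathcal U_{ad}$, with the complete metric $\varrho=\|x-\tilde x\|+d(w,\tilde w)$. For $(x,w)\in X$ let $y$ be the solution of $y'=Ay+f_b(y,w)$, $y(0)=x$, and put
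$$J_b(x,w):=\int_0^\tau g(y,w)\,dt,\qquad E_b(x,w):=y(\tau)-x .$$
Products of spaces carry the sum norm. By Gronwall's inequality, $y$ and $(J_b,E_b)$ are Lipschitz functions of $(b,x,w)$. Let $c_1$ be a Lipschitz constant of the latter.

Given controls $w^0,\dots,w^m$ and numbers $\theta_i\ge0$ with sum $1$, the *mixed trajectory* with reserve $b$ is the solution of $\bar y'=A\bar y+\sum\theta_if_b(\bar y,w^i)$. Its cost is $\int_0^\tau\sum\theta_ig(\bar y,w^i)\,dt$. We need the classical chattering lemma with a parameter.

<u>Lemma 2.2</u> Assume (2.2). Let the initial value $x$, the controls $w^i$ and the weights $\theta_i$ depend continuously on $\pi\in P$. Fix $b\in[0,1]$ and $\varepsilon>0$. Then there is a continuous $w:P\to\mathcal U_{ad}$ with $d(w,w^0)\le\tau(1-\theta_0)$ such that, for all $\pi$, the trajectory of $(x,w)$ with reserve $b$ and its cost differ from the mixed ones by less than $\varepsilon$, the former uniformly in $t$.

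<u>Proof</u>: Divide $[0,\tau]$ into $n$ equal intervals, and each of these into consecutive pieces of relative lengths $\theta_0,\dots,\theta_m$. Let $S_i$ be the union of the $i$-th pieces, and put $w=w^i$ on $S_i$. This control is continuous in $\pi$ and satisfies the distance bound.

For Bochner integrable $\phi$ we have $\int_0^\tau(1_{S_i}-\theta_i)\phi\,ds\to0$ as $n\to\infty$, uniformly in $\pi$. This is clear for continuous $\phi$. By density it holds for all $\phi$, uniformly on compact subsets of $L^1$. The functions
$$s\mapsto1_{[0,t]}(s)T(t-s)f_b(\bar y(s),w^i(s)),\qquad s\mapsto g(\bar y(s),w^i(s))$$
depend continuously in $L^1$ on $(t,\pi)$, so they form compact sets. Hence $\bar y$ satisfies the integral equation for $w$ up to an error that tends to $0$ uniformly in $(t,\pi)$, and $\int g(\bar y,w)$ tends uniformly to the mixed cost. Gronwall's inequality and (2.2) finish the proof. □

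<u>Lemma 2.3</u> Assume (P) and (2.2). There are a finite dimensional $N\subset Y$ and $M\ge1$ with the following property. Let $0<b\le1$, and let $\alpha:P\to X$ be continuous with

(2.3) $\quad\operatorname{dist}(E_b(\alpha(\pi)),N)<b/(2M)$ for all $\pi\in P$.

Then there is a continuous $\alpha^*:P\to X$ with $E_0(\alpha^*(\pi))\in N$ and $\varrho(\alpha(\pi),\alpha^*(\pi))\le(1+2\tau)b$ for all $\pi$.

<u>Proof</u>: Let $M_T=\sup_{t\le\tau}\|T(t)\|$ and $c_0=M_TL\exp(M_TL\|C\|\tau)$. Take $N,M$ from (P) for $\gamma=1/(4(2+c_0))$.

Write $\alpha(\pi)=(x,u,v)$ and let $y$ be its trajectory with reserve $b$. Put $a=b/(2M)$ and $\xi(\pi)=-E_b(\alpha(\pi))/a$. Choose a finite continuous partition of unity $(\chi_i)$ on $P$ and points $\pi_i$ such that $\|\xi(\pi)-\xi(\pi_i)\|\le\gamma$ whenever $\chi_i(\pi)>0$. By (2.3), $\xi(\pi_i)$ is congruent modulo $N$ to a vector in the unit ball. Let $x_i,v_i,z_i$ be given by (P) for that vector.

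Put $z=a\sum\chi_iz_i$ and let $\bar y$ solve
$$\bar y'=A\bar y+F(C\bar y,u)+B\Big[(1-b)v+a\sum\chi_iv_i\Big],\qquad\bar y(0)=x+a\sum\chi_ix_i .$$
The difference $e=\bar y-y-z$ satisfies
$$\|e(t)\|\le M_TL\int_0^t\big(\|C\|\|e(s)\|+\|Cz(s)\|\big)ds,$$
so $\|e(\tau)\|\le c_0a\gamma$. Since $\bar y(\tau)-\bar y(0)=z(\tau)-z(0)-a\xi(\pi)+e(\tau)$, we get
$$\operatorname{dist}(\bar y(\tau)-\bar y(0),N)\le(2+c_0)a\gamma=a/4 .$$
With $\theta=b/(2-b)\le b$ we have
$$(1-b)v+a\sum\chi_iv_i=(1-b/2)\Big[(1-\theta)v+\sum\theta\chi_i\,v_i/M\Big].$$
Thus $\bar y$ is the mixed trajectory with reserve $b/2$ for the admissible controls $(u,v)$ and $(u,v_i/M)$, with weights $1-\theta$ and $\theta\chi_i$. Lemma 2.2 gives a continuous $\alpha_1:P\to X$ that satisfies (2.3) with $b/2$ in place of $b$, and $\varrho(\alpha,\alpha_1)\le(1/2+\tau)b$.

Repeat this step. The resulting maps $\alpha_k$ satisfy (2.3) with $2^{-k}b$. They converge uniformly to a continuous $\alpha^*$ at distance at most $(1+2\tau)b$ from $\alpha$. Joint continuity of $E$ gives $E_0(\alpha^*(\pi))\in N$. □

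Now let $(y^o,w^o)$, $w^o=(u^o,v^o)$, satisfy (1.2) - (1.4), and assume

(2.4) For a.a. $t$, the maps $f(\cdot,w^o(t))$ and $g(\cdot,w^o(t))$ have Gâteaux derivatives $f_y(t)$ and $g_y(t)$ at $y^o(t)$.

These derivatives are bounded by (1.5). Applied to a fixed vector they are strongly measurable in $t$, as limits of difference quotients. Let $\Phi(t,s)$ be the strongly continuous solution operator of $z'=Az+f_y(t)z$. The adjoint equation is

(2.5) $\quad -y^{*\prime}(t)=A^*y^*(t)+f_y(t)^*y^*(t)+\lambda g_y(t)$.

Its solutions are the weak* continuous functions $y^*:[0,\tau]\to Y^*$ with
$$\langle y^*(s),x\rangle=\langle y^*(\tau),\Phi(\tau,s)x\rangle+\lambda\int_s^\tau g_y(t)\Phi(t,s)x\,dt,\qquad x\in Y .$$
(The minus sign in (2.5) is missing in [2].)

<u>Theorem 2.4</u> Assume (1.5) and (P), and let $(y^o,w^o)$ be a local minimum of (1.1) - (1.4) satisfying (2.4). Then there are $\lambda\ge0$ and a solution $y^*$ of (2.5), not both zero, with

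(2.6) $\quad y^*(0)=y^*(\tau)$,

(2.7) $\quad H(t,w^o(t))=\min_{w\in W}H(t,w)$ for a.a. $t$,

where $H(t,w):=\lambda g(y^o(t),w)+\langle y^*(t),f(y^o(t),w)\rangle$.

<u>Proof</u>: Compose $F$ and $g$, in the first argument, with radial retractions onto large balls. Nothing changes near $y^o$, so we may assume (2.2).

For $x\in Y$ and $h=(h_0,h_1)\in L^1(0,\tau;\mathbb R\times Y)$ let $z$ solve

(2.8) $\quad z'=Az+f_y(t)z+h_1,\quad z(0)=x$,

and put
$$\Lambda(x,h):=\Big(\int_0^\tau(g_yz+h_0)\,dt,\ z(\tau)-x\Big).$$
For $w\in\mathcal U_{ad}$ let $h^w:=(g,f)(y^o,w)-(g,f)(y^o,w^o)$. Let $\mathcal K\subset\mathbb R\times Y$ be the convex cone generated by $(1,0)$, all $\Lambda(x,0)$ and all $\Lambda(0,h^w)$.

*Step 1: the assertion holds if $\mathcal K$ is not dense.* In this case some $(\lambda,q)\ne0$ in $\mathbb R\times Y^*$ is nonnegative on $\mathcal K$. In particular $\lambda\ge0$. Let $y^*$ solve (2.5) with $y^*(\tau)=q$. Variation of constants and Fubini's theorem give
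$$\langle(\lambda,q),\Lambda(x,h)\rangle=\langle y^*(0)-q,x\rangle+\int_0^\tau(\lambda h_0+\langle y^*,h_1\rangle)\,dt .$$
Taking $h=0$ yields (2.6). Taking the control equal to $w\in W$ on an interval and to $w^o$ elsewhere, we see that $H(t,w)-H(t,w^o(t))$ has nonnegative integral over every interval. Each $H(\cdot,w)$ is continuous. Hence (2.7) holds at every Lebesgue point of $t\mapsto H(t,w^o(t))$.

From now on suppose that $\mathcal K$ is dense. We shall contradict optimality.

*Step 2: a family of nearly periodic trajectories.* Take $N,M$ from Lemma 2.3. Let $P\subset N$ be a simplex containing the unit ball of $N$. Put $c_2=1+c_1(2+2\tau)$ and $\delta=1/(2c_2)$.

For each vertex $\xi$ of $P$, approximate $(-1,\xi)+\delta\Lambda(0,(0,Bv^o))$ by an element of $\mathcal K$, and interpolate affinely. This gives controls $w^1,\dots,w^m$ and affine functions $x(\pi)$, $\theta_i(\pi)\ge0$, $\sigma(\pi)\ge0$ on $P$ with

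(2.9) $\quad\max_{\pi\in P}\|\Lambda(x(\pi),h(\pi))+(\sigma(\pi),0)-(-1,\pi)\|<\delta/(2M)$,

where $h(\pi):=\sum\theta_i(\pi)h^{w^i}-\delta(0,Bv^o)$. Let $z_\pi$ be the corresponding solution of (2.8).

For small $\varepsilon>0$ put $b=\delta\varepsilon$. Let $\bar y$ be the mixed trajectory with reserve $b$ and initial value $y^o(0)+\varepsilon x(\pi)$ which gives weight $\varepsilon\theta_i(\pi)$ to $w^i$ and the remaining weight to $w^o$. Its equation is
$$\bar y'=A\bar y+f(\bar y,w^o)+\varepsilon\sum\theta_i\big[f(\bar y,w^i)-f(\bar y,w^o)\big]-\varepsilon\delta Bv^o+O(\varepsilon^2).$$
By (2.4) and dominated convergence,
$$\varepsilon^{-1}\big\|(g,f)(y^o+\varepsilon z_\pi,w^o)-(g,f)(y^o,w^o)-\varepsilon(g_yz_\pi,f_yz_\pi)\big\|_{L^1}\to0$$
for each $\pi$. The convergence is uniform on $P$, because this expression is Lipschitz in $\pi$ uniformly in $\varepsilon$. So $y^o+\varepsilon z_\pi$ satisfies the equation of $\bar y$ up to an error $o(\varepsilon)$ in $L^1$. Gronwall's inequality gives $\bar y=y^o+\varepsilon z_\pi+o(\varepsilon)$, uniformly in $t$ and $\pi$.

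Let $J^o=\int_0^\tau g(y^o,w^o)dt$ and let $\bar J$ be the mixed cost. It follows that
$$(\bar J-J^o,\ \bar y(\tau)-\bar y(0))=\varepsilon\Lambda(x(\pi),h(\pi))+o(\varepsilon)$$
uniformly on $P$. By (2.9) and Lemma 2.2, for every small $\varepsilon$ there is a continuous $\alpha:P\to X$, at distance $O(\varepsilon)$ from $(y^o(0),w^o)$, with
$$J_b(\alpha(\pi))<J^o-\varepsilon+b/(2M),\qquad\|E_b(\alpha(\pi))-\varepsilon\pi\|<b/(2M).$$

*Step 3: closing the orbit.* Since $\varepsilon\pi\in N$, Lemma 2.3 applies. By the choice of $c_1,c_2,\delta$, the resulting $\alpha^*$ satisfies
$$J_0(\alpha^*(\pi))\le J^o-\varepsilon/2,\qquad\|E_0(\alpha^*(\pi))-\varepsilon\pi\|\le\varepsilon/2,\qquad E_0(\alpha^*(\pi))\in N .$$
Hence $\pi\mapsto\pi-E_0(\alpha^*(\pi))/\varepsilon$ maps $P$ continuously into the unit ball of $N$, and so into $P$. By Brouwer's theorem it has a fixed point $\pi$. Then $E_0(\alpha^*(\pi))=0$. Thus $\alpha^*(\pi)$ generates a pair that satisfies (1.2) - (1.4), lies within $O(\varepsilon)$ of $(y^o,w^o)$, and has smaller cost. This is a contradiction. □

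Remark: The iteration in Lemma 2.3 is of Lyusternik-Graves type [6]. The use of Brouwer's theorem for data differentiable only at the optimum is familiar from finite dimensions, cp. [7], [15]. Condition (P) is what allows the two to be combined here: the iteration uses only the Lipschitz constant of $F$, and no derivative.

Remark: The weaker smoothness matters even for compact semigroups. On $L^2$ of a bounded domain, superposition with a $C^1$ function of bounded derivative is Lipschitz and Gâteaux differentiable. As is well known, it is Fréchet differentiable only if the function is affine.

## 3. A FREQUENCY CONDITION AND ITS NECESSITY

From now on $Y,Z,V$ are real Hilbert spaces, identified with their duals, and $\omega:=2\pi/\tau$. Operators are extended to the complexified spaces, and $(\cdot,\cdot)$ denotes the complex *bilinear* extension of the inner product. The following condition is read in the complexified spaces.

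(F) If $(q_n)\subset\mathcal D(A^*)$ is bounded in $Y$, $(r_n)$ is bounded in $Z$, $k_n\in\mathbb Z$, and

(3.1) $\quad(A^*+ik_n\omega)q_n+C^*r_n\to0,\qquad B^*q_n\to0$,

then $(q_n)$ has a convergent subsequence.

Condition (F) resembles the Hautus test [8], taken modulo compactness. The free vectors $r_n$ stand for the unknown nonlinearity. The passage from frequency to time by Parseval's identity follows Prüss [14].

<u>Proposition 3.1</u> Condition (F) implies (P).

<u>Proof</u>: We claim that for every $\varepsilon>0$ there are $M_\varepsilon$ and a finite rank orthogonal projection $\Pi$ such that

(3.2) $\quad\|q\|^2\le\varepsilon\|r\|^2+M_\varepsilon\big(\|(A^*+ik\omega)q+C^*r\|^2+\|B^*q\|^2+\|\Pi q\|^2\big)$

for all $q\in\mathcal D(A^*)$, all $r$ and all $k\in\mathbb Z$. Otherwise choose inductively $q_n,r_n,k_n$, with $\|q_n\|=1$, that violate (3.2) for $M_\varepsilon=n$ and the projection $\Pi_n$ onto $\operatorname{span}\{q_1,\dots,q_{n-1}\}$. Then $(r_n)$ is bounded, (3.1) holds and $\Pi_nq_n\to0$. So $(q_n)$ has no convergent subsequence, contrary to (F).

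Suppose that (P) fails for some $\gamma$. We construct new, real, sequences $q_n,r_n$ inductively. Let $N_n=\operatorname{span}\{q_1,\dots,q_{n-1}\}$. There is $\xi$ with $\|\xi\|\le1$ such that $(\xi,0)$ has distance at least $\gamma$ in $Y\times L^1(0,\tau;Z)$ from the symmetric convex set
$$\mathcal S=\{(z(\tau)-x+\nu,\ Cz):\ \|x\|\le n,\ \|v\|_\infty\le n,\ \nu\in N_n\},$$
with $z$ given by (2.1). By the Hahn-Banach theorem there are $q_n\in Y$ and $r_n\in L^\infty(0,\tau;Z)$, of norm at most $1$, which define a functional bounded on $\mathcal S$ from above by $(q_n,\xi)-\gamma$. In particular $q_n\perp N_n$ and $\|q_n\|\ge\gamma$.

Put
$$p_n(t)=T(\tau-t)^*q_n+\int_t^\tau T(s-t)^*C^*r_n(s)\,ds,\qquad\delta_n=p_n(0)-q_n .$$
Then
$$(q_n,z(\tau)-x)+\int_0^\tau(r_n,Cz)\,dt=(\delta_n,x)+\int_0^\tau(B^*p_n,v)\,dt ,$$
so $\|\delta_n\|+\|B^*p_n\|_{L^1}\le1/n$.

Pass to a subsequence along which $r_n$ converges weakly in $L^2$, and replace all sequences by the differences of consecutive terms. Since the original $q_n$ are orthogonal, we now have
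$$\|q_n\|\ge\gamma,\quad q_n\rightharpoonup0,\quad\|r_n\|_\infty\le2,\quad r_n\rightharpoonup0\text{ in }L^2,\quad\delta_n\to0 .$$
The $p_n$ are uniformly bounded and $p_n(t)\rightharpoonup0$ for every $t$. Hence $B^*p_n\to0$ in $L^2$, and $\Pi p_n\to0$ in $L^2$ for every $\Pi$ of finite rank.

The function $\tilde p_n(t)=p_n(t)+(t/\tau)T(\tau-t)^*\delta_n$ satisfies $\tilde p_n(0)=\tilde p_n(\tau)$ and
$$-\tilde p_n'=A^*\tilde p_n+C^*r_n+h_n,\qquad h_n(t)=-\tau^{-1}T(\tau-t)^*\delta_n .$$
Test this equation with $e^{-ik\omega t}x$, $x\in\mathcal D(A)$. It follows that the $k$-th Fourier coefficients $\hat p,\hat r,\hat h$ of $\tilde p_n,r_n,h_n$ satisfy $\hat p\in\mathcal D(A^*)$ and $(A^*+ik\omega)\hat p+C^*\hat r=-\hat h$. Summing (3.2) over $k$ gives, in $L^2$ norms,
$$\|\tilde p_n\|^2\le\varepsilon\|r_n\|^2+M_\varepsilon\big(\|h_n\|^2+\|B^*\tilde p_n\|^2+\|\Pi\tilde p_n\|^2\big).$$
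The bracket tends to $0$ and $\varepsilon$ is arbitrary, so $p_n\to0$ in $L^2$. Hence there are $t_n\to0$ with $p_n(t_n)\to0$, and
$$q_n+\delta_n=p_n(0)=T(t_n)^*p_n(t_n)+\int_0^{t_n}T(s)^*C^*r_n(s)\,ds\to0 .$$
This contradicts $\|q_n\|\ge\gamma$. □

For the converse we first show that a failure of (F) is produced by a single real, time independent feedback. We use the following observation.

(3.3) Let $q_n\rightharpoonup0$ in a complexified Hilbert space, and let $c>0$. After passing to a subsequence, there are $\tilde q_n$ with $\|\tilde q_n-q_n\|\le c\,2^{-n-2}$, $n\ge1$, such that the real spaces $Q_n=\{\operatorname{Re}(\mu\tilde q_n):\mu\in\mathbb C\}$ are mutually orthogonal.

Indeed, one obtains $\tilde q_n$ by subtracting from a sufficiently late term its projection onto the complexification of $Q_1+\dots+Q_{n-1}$.

<u>Lemma 3.2</u> Suppose that (F) fails. Then there are a real bounded operator $K:Z\to Y$, a number $c>0$, integers $k_n$ and complex vectors $q_n\in\mathcal D(A^*)$ such that, with $A_K:=A+KC$,

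(3.4) $\quad q_n\rightharpoonup0,\qquad(A_K^*+ik_n\omega)q_n\to0,\qquad B^*q_n\to0$,

(3.5) $\quad\|\operatorname{Re}(\mu q_n)\|\ge c|\mu|$ for all $\mu\in\mathbb C$ and all $n$.

<u>Proof</u>: Take bounded sequences with (3.1) such that $(q_n)$ has no convergent subsequence. We may assume that $q_n\rightharpoonup q$, $r_n\rightharpoonup r$, and that $k_n$ is constant or $|k_n|\to\infty$. We first modify the sequences, keeping (3.1), so that $q=0$, $r=0$ and (3.5) holds.

*Let $k_n=k$.* The graph of $A^*$ is weakly closed, so $(A^*+ik\omega)q+C^*r=0$, and also $B^*q=0$. Subtract $q$ and $r$, and normalize to $\|q_n\|=1$. Along a subsequence, $(q_n,q_n)$ converges, while $(q_{2n},q_{2n+1})$ and $(q_{2n},\bar q_{2n+1})$ tend to $0$. Replace $q_n$ by $q_{2n}+iq_{2n+1}$ and $r_n$ by $r_{2n}+ir_{2n+1}$. Then $\|q_n\|^2\to2$ and $(q_n,q_n)\to0$. Now (3.5) follows, for large $n$, from
$$2\|\operatorname{Re}(\mu q_n)\|^2=|\mu|^2\|q_n\|^2+\operatorname{Re}\big(\mu^2(q_n,q_n)\big).$$

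*Let $|k_n|\to\infty$.* For $x\in\mathcal D(A)$ the numbers $k_n(q_n,x)$ are bounded by (3.1), so $q=0$. Fix $\rho$ above the growth bound of $T$ and put $s_n=(\rho-ik_n\omega-A^*)^{-1}C^*r$. Then $s_n\to0$ by the Riemann-Lebesgue lemma, and $(A^*+ik_n\omega)s_n+C^*r=\rho s_n\to0$. Replace $q_n,r_n$ by $q_n-s_n$, $r_n-r$, and normalize to $\|q_n\|=1$.

Since $(A^*+ik_n\omega)q_n$ is bounded, $\|T(t)^*q_n-e^{-ik_n\omega t}q_n\|\le\text{const}\cdot t$ on $[0,\tau]$. Given $|\mu|=1$, choose $t\in[0,\tau/|k_n|]$ such that $\|\operatorname{Re}(\mu e^{-ik_n\omega t}q_n)\|\ge1/\sqrt2$. As $T(t)^*$ is real,
$$1/\sqrt2\le\|T(t)\|\,\|\operatorname{Re}(\mu q_n)\|+\text{const}/|k_n| .$$
This gives (3.5) for large $n$.

In both cases, apply (3.3) to $(q_n)$ and $(r_n)$ along a common subsequence. Then $\|\operatorname{Re}(\mu\tilde q_n)\|\ge c|\mu|/2$. Define $K^*\operatorname{Re}(\mu\tilde q_n):=\operatorname{Re}(\mu\tilde r_n)$, and $K^*:=0$ on the orthogonal complement of all $Q_n$. These blocks are uniformly bounded and have orthogonal domains and orthogonal ranges, so $K^*$ is bounded. From $K^*\tilde q_n=\tilde r_n$ we get $K^*q_n-r_n\to0$, and (3.4) follows. □

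The next construction uses a formal multiplier that is not square summable, a mechanism known from Egorov's counterexample for point targets [3]. The multiplier has to oscillate while the data are autonomous, so we build a clock into the system.

<u>Proposition 3.3</u> Suppose that (F) fails. Then there is a problem (1.1) - (1.5), with the given $A,B,C,\tau$, such that

(i) $F$ is the restriction of a bounded linear map $Z\times U\to Y$;

(ii) $g$ is convex and continuously Fréchet differentiable in $y$;

(iii) there is a global minimum at which (2.5) and (2.7) force $\lambda=0$ and $y^*=0$.

<u>Proof</u>: *Step 1: the system.* Take $K,k_n,q_n$ from Lemma 3.2. Choose real $e_1,e_2\in\mathcal D(A)$ and $e_1^*,e_2^*\in\mathcal D(A^*)$ with $(e_j^*,e_l)=\delta_{jl}$. By (3.4) we have $(q_n,e_j)\to0$ and
$$ik_n\omega(q_n,e_j)=((A_K^*+ik_n\omega)q_n,e_j)-(q_n,A_Ke_j)\to0 .$$
So subtracting $\sum_j(q_n,e_j)e_j^*$ from $q_n$ preserves (3.4), and preserves (3.5) for large $n$ with a smaller $c$. We may therefore assume $(q_n,e_j)=0$. Pass to a subsequence for which (3.3) holds and
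$$\sum_n\big(\|(A_K^*+ik_n\omega)q_n\|+\|B^*q_n\|\big)<\infty .$$

Define a real operator $\Theta$ by $\Theta\operatorname{Re}(\mu\tilde q_n)=\operatorname{Re}(\mu q_n)$, and $\Theta=I$ on the orthogonal complement of all $Q_n$. Then $\|\Theta-I\|\le(2/c)\sum c\,2^{-n-2}=1/2$, so $\Theta$ is invertible. Let $\Delta$ be multiplication by $\beta_n=2^{-n-|k_n|}$ on $Q_n$, and the identity on the complement. Define $D$ by $D^*=\Delta\Theta^{-1}$. Then $D^*$ is injective and $D^*q_n=\beta_n\tilde q_n$.

Let $U=Y\times\mathbb C$, regarded as a real space, and
$$\Omega=\{u=(\eta,\varphi):\ \|\eta\|\le1,\ |\varphi|=1\},\qquad\Gamma\varphi=(\operatorname{Re}\varphi)e_1+(\operatorname{Im}\varphi)e_2 .$$
The system is

(3.6) $\quad y'=Ay+KCy+\Gamma(i\omega\varphi)-A_K\Gamma\varphi+D\eta+Bv$.

It has the periodic solution $y^o=\Gamma\varphi^o$ for the control $\varphi^o(t)=e^{i\omega t}$, $\eta^o=0$, $v^o=0$.

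*Step 2: two properties of periodic solutions.* Put $\Xi=(y-\Gamma\varphi,\eta,v)\in Y\times Y\times V$. Along any admissible periodic solution let $\nu(t)=\|\Xi(t)\|$, and let $\bar\nu$ be the mean of $\nu$. For $q\in\mathcal D(A^*)$, the function $(q,y)$ is absolutely continuous and

(3.7) $\quad\frac d{dt}(q,y)=(A_K^*q,y-\Gamma\varphi)+(q,\Gamma(i\omega\varphi))+(D^*q,\eta)+(B^*q,v)$.

First take $q=e_1^*+ie_2^*$, so that $(q,\Gamma\varphi)=\varphi$. For $\zeta=(q,y)$ this gives $|\zeta-\varphi|+|\zeta'-i\omega\zeta|\le\text{const}\cdot\nu$. Choose $t_0$ with $\nu(t_0)\le\bar\nu$, put $\sigma=\varphi(t_0)e^{-i\omega t_0}$, and integrate from $t_0$. We obtain

(3.8) $\quad|\varphi(t)-\sigma e^{i\omega t}|\le c_3(\nu(t)+\bar\nu)$,

where $|\sigma|=1$ and $c_3\ge1$ does not depend on the solution.

Next take $q=q_n$, which annihilates the range of $\Gamma$. With
$$\ell_n:=\big((A_K^*+ik_n\omega)q_n,\ \beta_n\tilde q_n,\ B^*q_n\big),$$
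equation (3.7) reads $\frac d{dt}[e^{ik_n\omega t}(q_n,y)]=e^{ik_n\omega t}(\ell_n,\Xi)$. Since $\sum\|\ell_n\|<\infty$, the function $\ell(\varphi):=\sum\operatorname{Re}(\varphi^{k_n}\ell_n)$ is continuous on the unit circle. Periodicity gives

(3.9) $\quad\int_0^\tau(\ell(\sigma e^{i\omega t}),\Xi(t))\,dt=0$.

*Step 3: the cost.* The function $m(s)=s+\sum\|\ell_n\|\min\{2,|k_n|s\}$ is a continuous, increasing, concave modulus of continuity of $\ell$ with $m(0)=0$. Its primitive $\psi(s)=\int_0^sm$ is convex and $C^1$, with $\psi'(0)=0$ and $s\,m(s)\le2\psi(s)$. Define
$$g(y,w):=(4c_3+1)\,\psi(\|\Xi\|)-(\ell(\varphi),\Xi).$$
Then (1.5) and (ii) hold. By (3.8), (3.9), concavity of $m$ and Jensen's inequality,
$$\int_0^\tau(\ell(\varphi),\Xi)\,dt\le c_3\int_0^\tau\big(m(\nu)+m(\bar\nu)\big)\nu\,dt\le2c_3\int_0^\tau\psi(\nu)\,dt+2c_3\tau\psi(\bar\nu)\le4c_3\int_0^\tau\psi(\nu)\,dt .$$
Thus every admissible periodic solution has nonnegative cost. The solution $y^o$ has $\Xi=0$ and cost $0$, so it is a global minimum.

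*Step 4: there is no multiplier.* Suppose that (2.7) holds at time $t$. Differentiating $H(t,\cdot)$ with respect to $\eta$ at $\eta=0$ gives
$$\Delta\Theta^{-1}y^*(t)=\lambda\sum_n\beta_n\operatorname{Re}(e^{ik_n\omega t}\tilde q_n).$$
Hence the projection of $\Theta^{-1}y^*(t)$ onto $Q_n$ is $\lambda\operatorname{Re}(e^{ik_n\omega t}\tilde q_n)$. Its norm is at least $|\lambda|c/2$ for every $n$, so Bessel's inequality forces $\lambda=0$. Then $y^*(t)=0$, because $D^*$ is injective. This holds for a.a. $t$, and by weak continuity for all $t$. □

We can now state the characterization.

<u>Theorem 3.4</u> Let $Y,Z,V$ be real Hilbert spaces, let $A$ generate a $C_0$-semigroup on $Y$, let $B,C$ be bounded, and let $\tau>0$. The following are equivalent.

(a) Condition (F) holds.

(b) Condition (P) holds.

(c) For all $U,\Omega,F,g$ with (1.5), every local minimum of (1.1) - (1.4) satisfying (2.4) has a nonzero multiplier $(\lambda,y^*)$, $\lambda\ge0$, with (2.5) - (2.7).

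(d) Such a multiplier exists at every global minimum of every problem (1.1) - (1.5) in which $F$ is linear and $g$ is convex and continuously Fréchet differentiable in $y$.

<u>Proof</u>: Proposition 3.1 shows that (a) implies (b), and Theorem 2.4 that (b) implies (c). Statement (d) is a special case of (c). By Proposition 3.3, (d) implies (a). □

<u>Corollary 3.5</u> Let $Y$ be a real Hilbert space, $C=I$, $B=0$ and $\tau>0$. Then (c) holds if and only if $T(t)$ is compact for all $t>0$. If the semigroup is not compact, the maximum principle fails at a global minimum of a problem with linear $f$ and with $g\in C^\infty(Y\times U)$.

<u>Proof</u>: Sufficiency follows from Proposition 2.1 and Theorem 2.4.

Assume (c), so that (F) holds. For $C=I$, condition (F) is unchanged when $A$ is replaced by $A-\rho I$, since $r_n$ can absorb $\rho q_n$. So we may assume $\|T(\tau)\|<1$. By Propositions 3.1 and 2.1, $\Psi$ is compact. The identity
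$$T(t)x=\frac1t\int_0^tT(t-s)(\Psi x)(s)\,ds,\qquad0<t\le\tau,$$
shows that $T(t)$ is compact.

For the last assertion we modify Step 1 of Proposition 3.3. Let $R$ be the real operator with $R\tilde q_n=(A_K^*+ik_n\omega)q_n$ which vanishes on the orthogonal complement of all $Q_n$. It is bounded, because these vectors have summable norms. Replace $K^*$ by $K^*-R\Theta^{-1}$ before forming (3.6). Then $\ell_n=(0,\beta_n\tilde q_n,0)$. So $\ell$ is $C^\infty$ on the circle, and it extends to a compactly supported $C^\infty$ function on $\mathbb C$. In Step 3 we may now take $m$ linear. Then $\psi$ is quadratic and $g$ is $C^\infty$. □

Thus compactness of the semigroup cannot be weakened in [2, Theorem 2.3] while arbitrary nonlinearities are allowed. Neither exponential stability nor compactness of $T(t)$ for large $t$ is enough. With information on $B$ or $C$, however, Theorem 3.4 applies to semigroups that are never compact. In the following three cases it does so for every period.

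Remark (Schrödinger equation on the circle): Let $Y=L^2(\mathbb R/2\pi\mathbb Z;\mathbb C)$, regarded as a real space. Let $A=i\partial_x^2$, $C=I$, and let $B$ be multiplication by $1_G$ for a measurable set $G$. Then (c) holds if and only if $|G|>0$.

Necessity follows from Corollary 3.5. For sufficiency, note that the complexification consists of two copies of $L^2$, on which $A^*$ acts as $\pm i\partial_x^2$. Consider (3.1) in one copy. If $(k_n)$ is bounded, then $(q_n)$ is bounded in $H^2$. If $|k_n|\to\infty$, the growing gaps between squares give $q_n=a_ne^{im_nx}+b_ne^{-im_nx}+o(1)$ with $m_n\to\infty$. By the Riemann-Lebesgue lemma, $\|1_Gq_n\|^2=\frac{|G|}{2\pi}\|q_n\|^2+o(1)$, so $q_n\to0$.

Remark (localized nonlinearity): Let $A=i\partial_x^2-1$ on $L^2(\mathbb R;\mathbb C)$, let $B=0$, and let $C$ be restriction to a set of finite measure. For real $s$ we have $\|(A^*+is)^{-1}\|\le1$. On each copy of $L^2$ the operator $(A^*+is)^{-1}C^*$ is Hilbert-Schmidt, with squared norm proportional to $\int(1+(\xi^2\pm s)^2)^{-1}d\xi$. This tends to $0$ as $|s|\to\infty$. Hence (F) holds.

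Remark (wave equations): Let $C$ be compact, and suppose that $A+BK_0$ generates an exponentially stable semigroup for some bounded $K_0$. Along a subsequence in (3.1), $C^*r_n$ converges to some $x$. Then $q_n=-((A+BK_0)^*+ik_n\omega)^{-1}x+o(1)$, which has a convergent subsequence. So (F) holds. This covers exponentially stabilizable wave equations in the energy space of a bounded domain, when the nonlinearity depends on the state through the displacement in $L^2$.

## References

[1] V. Barbu, N.H. Pavel, Periodic optimal control in Hilbert space, Appl. Math. Optim. 33 (1996), 169-188.

[2] F. Colonius, Optimal periodic control of quasilinear systems in Hilbert spaces, Optimal Control of Partial Differential Equations II, Birkhäuser, Basel 1987.

[3] Yu.V. Egorov, Necessary conditions for optimal control in Banach spaces, Mat. Sb. 64(106) (1964), 79-101.

[4] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324-353.

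[5] H.O. Fattorini, A unified theory of necessary conditions for nonlinear nonconvex control systems, Appl. Math. Optim. 15 (1987), 141-185.

[6] L.M. Graves, Some mapping theorems, Duke Math. J. 17 (1950), 111-114.

[7] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974), 229-236.

[8] M.L.J. Hautus, Controllability and observability conditions of linear autonomous systems, Indag. Math. 31 (1969), 443-448.

[9] T. Kato, Perturbation Theory for Linear Operators, Springer-Verlag, Berlin 1966.

[10] M.I. Krastanov, N.K. Ribarska, Ts.Y. Tsachev, A Pontryagin maximum principle for infinite-dimensional problems, SIAM J. Control Optim. 49 (2011), 2155-2182.

[11] X. Li, J. Yong, Optimal Control Theory for Infinite Dimensional Systems, Birkhäuser, Boston 1995.

[12] X. Liu, Q. Lü, X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.

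[13] X. Liu, Q. Lü, H. Zhang, X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[14] J. Prüss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847-857.

[15] H.J. Sussmann, A very non-smooth maximum principle with state constraints, Proc. IEEE Conference on Decision and Control, 2005.
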